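# The computational price of sufficient dimension reduction across heterogeneous subpopulations

Claude

*Autonomous unpublished manuscript*

**Summary.** To reduce predictors across $K$ subpopulations with unequal covariance matrices, Ni and Cook replaced the eigenvalue problem of sliced inverse regression by a non-convex minimization. We determine what can be computed when the covariance matrices may be arbitrarily ill conditioned. Suppose that the linearity and coverage conditions hold and that the partial central subspace has dimension $d$. A spectral method then finds an approximately sufficient reduction with at most $Kd/2$ directions for even $K$, and $(Kd+3)/2$ for odd $K$. Under a tail condition it needs polynomially many observations, whatever the covariance matrices are. Our main result is that the factor $K/2$ is optimal. Assuming the randomized exponential time hypothesis, for every fixed $K\ge3$ and $c<K/2$ no polynomial time method with polynomially many observations attains $cd$ directions for all $d$, even if the predictors are normal within slices. With unlimited computation, $d$ directions suffice.

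**Keywords:** Computational lower bound; Matrix pencil; Partial central subspace; Sliced inverse regression; Sufficient dimension reduction

## 1. Introduction

Let $Y$ be a response, $X\in\mathbb R^p$ a vector of predictors and $W\in\{1,\dots,K\}$ a label for subpopulations. The *partial central subspace* (PCS) of Chiaromonte *et al.* (2002) is the smallest subspace $\mathcal S$ for which
$$Y\perp\!\!\!\perp X\mid(P_{\mathcal S}X,W),$$
where $P_{\mathcal S}$ denotes orthogonal projection. Write $d$ for its dimension. If $\operatorname{var}(X\mid W)$ is constant, the PCS can be estimated from the eigenvectors of one matrix, as in sliced inverse regression (SIR) (Li, 1991).

Ni and Cook (2006) allowed the covariance matrices to differ. Their method, general partial SIR (GPSIR), gives up the spectral decomposition and minimizes a non-convex function by alternating least squares. They also showed by simulation that a natural spectral competitor deteriorates as the covariance matrices move apart. Their theory concerns the global minimizer, as does the efficiency theory of Wen and Cook (2007). This leaves a basic question. Can the subpopulations be pooled by a tractable method whose accuracy does not depend on how different their covariance matrices are?

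One tractable method applies SIR within each subpopulation and keeps all the directions found. It may return $Kd$ directions. We show that this number can be halved, and that, under a standard assumption of complexity theory, it cannot in the worst case be reduced by any larger constant factor. Two subpopulations can therefore be pooled at no cost in dimension, three cost a factor $3/2$, four a factor $2$, and so on. The lower bound allows running time and sample size to depend in any computable way on $d$. It requires that $d$ be unbounded and that ill-conditioned covariance matrices be admitted.

The same question arises in multitask learning. Du *et al.* (2021) analysed a non-convex global minimizer, and Zhang *et al.* (2024) an iteration that needs a good starting value. The spectral estimator of Niu *et al.* (2024) targets the span of the coefficient vectors after multiplication by the covariance matrices. Cai *et al.* (2026) obtained sharp rates for linear regressions with well-conditioned designs.

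On the computational side, weighted low rank approximation and matrix completion are known to be hard, in some cases even when the rank is relaxed (Gillis and Glineur, 2011; Hardt *et al.*, 2014; Chawin and Haviv, 2025). Those reductions use an unbounded number of column weight patterns, which in our setting means unbounded $K$. For a few *diagonal* weight patterns there are algorithms whose exponential cost involves the rank but not $p$ (Razenshteyn *et al.*, 2016). We know of no earlier result that identifies the attainable dimension for a fixed number of subpopulations.

Section 2 reviews GPSIR and introduces a measure of lost information. The spectral method is described in Section 3 and its properties are given in Section 4. Section 5 contains the lower bound and Section 6 a discussion. Proofs are in Appendix A.

## 2. General partial sliced inverse regression and lost information

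### 2.1. General partial sliced inverse regression

Let $(X_w,Y_w)$ have the distribution of $(X,Y)$ given $W=w$. The response is discrete or has been sliced, with $h_w$ values of positive probabilities $f_{wy}$, and $h=\sum_wh_w$. We observe independent random samples of sizes $n_w$. Assume that
$$\Sigma_w=\operatorname{var}(X_w),\qquad \Gamma_w=E\{\operatorname{var}(X_w\mid Y_w)\}$$
are finite and positive definite, and put
$$\xi_{wy}=\Sigma_w^{-1}\{E(X_w\mid Y_w=y)-E(X_w)\}.$$
Hats denote moments of the empirical distribution.

Let $\mathcal S_\xi$ be the span of all the $\xi_{wy}$. It equals the PCS under the linearity and coverage conditions (Ni and Cook (2006), equation (6)). From now on $d=\dim(\mathcal S_\xi)$, so these conditions are needed only for interpretation.

With working dimension $m$, GPSIR minimizes $\sum_wn_w\hat F_w(\mathcal S)$ over $m$-dimensional subspaces, where
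$$\hat F_w(\mathcal S)=\sum_y\hat f_{wy}\min_{x\in\mathcal S}(\hat\xi_{wy}-x)^T\hat\Sigma_w(\hat\xi_{wy}-x).\tag{1}$$

### 2.2. A measure of lost information

Euclidean angles are not a meaningful measure of error when each subpopulation has its own scale. Let $J_w$ contain the indicators of the first $h_w-1$ slices. Define $\rho_w(\mathcal S)$ to be the largest partial canonical correlation between $X_w$ and $J_w$, after linear regression of both on $P_{\mathcal S}X_w$, with $\rho_w(\mathbb R^p)=0$. Thus $\rho_w^2$ is the largest fraction of the remaining variance of a function of the slices that the discarded predictors could explain linearly.

If $B_0$ is an orthonormal basis of $\mathcal S^\perp$, the residual covariance matrices of $B_0^TX_w$ on $P_{\mathcal S}X_w$ and on $(P_{\mathcal S}X_w,J_w)$ are $(B_0^T\Sigma_w^{-1}B_0)^{-1}$ and $(B_0^T\Gamma_w^{-1}B_0)^{-1}$. Hence
$$1-\rho_w^2(\mathcal S)=\min_{0\ne v\perp\mathcal S}\frac{v^T\Sigma_w^{-1}v}{v^T\Gamma_w^{-1}v}.\tag{2}$$
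In particular $\rho_w$ decreases as $\mathcal S$ grows, and all the $\rho_w(\mathcal S)$ vanish exactly when $\mathcal S\supseteq\mathcal S_\xi$. The sample version $\hat\rho_w$ is the largest root statistic of Roy (1953), applied to a hypothesis of no additional information.

Let $\Omega_w$ be the covariance matrix of $(X_w,J_w)$ and put
$$\delta_w=\|\Omega_w^{-1/2}\hat\Omega_w\Omega_w^{-1/2}-I\|,$$
where $\|\cdot\|$ is the operator norm. This quantity is unchanged by non-singular affine transformations of $X_w$. If the standardized version of $(X_w,J_w)$ has sub-Gaussian norm at most $\kappa$ and $n_w\ge p+h_w+t$, then
$$\delta_w\le C\kappa^2\{(p+h_w+t)/n_w\}^{1/2}\tag{3}$$
with probability at least $1-4e^{-t}$, for an absolute constant $C$. This is the usual bound for a sample covariance matrix (Vershynin (2018), theorem 4.6.1), together with that for a sample mean.

*Lemma 1.* Suppose that the $\hat\Gamma_w$ are non-singular.

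(a) For all subspaces $\mathcal S$ simultaneously, $|\hat\rho_w(\mathcal S)-\rho_w(\mathcal S)|\le\delta_w$.

(b) Suppose that the $n_w$ are equal, $\Sigma_w\le3\Gamma_w$ for all $w$, $d\le m\le p$ and $\delta=\max_w\delta_w\le1/7$. Then any global GPSIR minimizer $\tilde{\mathcal S}$ satisfies $\max_w\rho_w(\tilde{\mathcal S})\le4h^{1/2}\delta$.

Part (b) shows that heterogeneity of the covariance matrices is not a statistical obstacle. What remains is computation.

## 3. Pairwise sliced inverse regression

### 3.1. Two subpopulations

Choose tolerances $r_w\in(0,1)$. For $K=2$ we seek a subspace of least dimension with $\hat\rho_w(\mathcal S)<r_w$ for both $w$. By equation (2), the requirement is that
$$A_w=\hat\Sigma_w^{-1}-(1-r_w^2)\hat\Gamma_w^{-1}\tag{4}$$
be positive definite on $\mathcal S^\perp$ for $w=1,2$.

*Lemma 2.* Let $A_1,A_2$ be symmetric, with $A_2$ non-singular and $A_2^{-1}A_1$ having distinct eigenvalues. The largest dimension of a subspace on which both matrices are positive definite is the minimum over $t\in[0,1]$ of the number of positive eigenvalues of $(1-t)A_1+tA_2$. Such a subspace can be constructed from the eigenvectors of $A_2^{-1}A_1$ by sorting and pairing them.

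The construction is given in Appendix A.2. We claim no novelty for this tool. It follows quickly from the canonical form of a symmetric pencil (Lancaster and Rodman, 2005), and it is related to the lemma of Yuan (1990) and to the theory of higher rank numerical ranges (Li and Sze, 2008).

The *estimate for the pair* is the orthogonal complement of the subspace in lemma 2.

### 3.2. More than two subpopulations

For even $K$, divide the subpopulations into pairs and let $\hat{\mathcal S}$ be the sum of the $K/2$ estimates. For odd $K\ge3$, pair subpopulations $4,\dots,K$ and treat the first three as follows, reading their indices modulo 3.

*Step 1:* compute the estimate $\mathcal S_w$ for the pair $(w,w+1)$. Let $D=\max_w\dim(\mathcal S_w)$.

*Step 2:* put $\Xi_w=(\hat\Gamma_w^{-1}-\hat\Sigma_w^{-1})^{1/2}$. Obtain $L_w$ by projecting the columns of $\Xi_w$ onto $\mathcal S_w$ in the $\hat\Sigma_w$ inner product. Choose a $D$-dimensional space $\mathcal E_w$ containing the row space of $L_w$.

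*Step 3:* independently for $w=1,2,3$, draw a uniformly distributed subspace $\mathcal N_w\subseteq\mathcal E_w$ of dimension $\lfloor D/2\rfloor$.

*Step 4:* the space $L_w\mathcal N_w^\perp$ has dimension at most $\lceil D/2\rceil$. Enlarge it within $\mathcal S_w$, without reference to the other two draws, to a space $\mathcal H_w$ of dimension $\min\{\lceil D/2\rceil,\dim(\mathcal S_w)\}$.

The three subpopulations contribute $\mathcal H_1+\mathcal H_2+\mathcal H_3$ to $\hat{\mathcal S}$. Each is served by half of each of the two estimates in which it took part.

We call the whole method *pairwise SIR*. It does not require knowledge of $d$, and it uses $O(K)$ eigendecompositions and other standard matrix operations. For rounded data, root separation bounds show that polynomially many digits of working precision suffice.

## 4. Inference with pairwise sliced inverse regression

Let $\beta$ be a basis of $\mathcal S_\xi$. We say that *conditional normality* holds if, given $(\beta^TX_w,Y_w)$, each $X_w$ is normal with constant covariance matrix and with a mean that is an affine function of $\beta^TX_w$ alone. Normal predictors satisfy this under the coverage condition. So do predictors that are normal within slices with covariance matrix $\Gamma_w$.

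*Theorem 1.* Let $K\ge2$. Assume that each $X_w$ has a density and that $n_w\ge p+h_w$. Let $\mathcal A$ be the event that $\hat\rho_w(\mathcal S_\xi)<r_w$ for all $w$. Then pairwise SIR is almost surely well defined and has the following properties.

(a) On $\mathcal A$, $\dim(\hat{\mathcal S})\le Kd/2$ for even $K$ and $\dim(\hat{\mathcal S})\le(Kd+3)/2$ for odd $K$.

(b) Every paired subpopulation satisfies $\rho_w(\hat{\mathcal S})\le r_w+\delta_w$. For odd $K$, any $\epsilon>0$ and any data in $\mathcal A$, the first three subpopulations satisfy
$$\rho_w(\hat{\mathcal S})\le C_\epsilon(d+1)r_w+\delta_w$$
with probability at least $1-\epsilon$ over step 3. The constant depends only on $\epsilon$.

(c) The event $\mathcal A$ occurs whenever $\delta_w<r_w$ for all $w$.

(d) Let $r_w$ be the upper $\alpha/K$ point of the largest sample canonical correlation between $p$ and $h_w-1$ mutually independent normal variables in a sample of size $n_w$. Under conditional normality, $\Pr(\mathcal A)\ge1-\alpha$.

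No eigenvalue of any $\Sigma_w$ appears. For even $K$, inequality (3) gives a loss $\rho_w^2$ of order $(p+h_w)/n_w$ when $\kappa$ is bounded. For $K=2$, parts (a) and (d) show that rejecting $d\le m$ when $\dim(\hat{\mathcal S})>m$ is a test with finite sample level at most $\alpha$. The lean body mass and economic examples of Ni and Cook (2006) both have $K=2$.

## 5. Optimality of the factor $K/2$

### 5.1. The lower bound

A lower bound is strongest when its model is narrow. Let $\mathcal M(m,\Delta)$ consist of the regressions, with any number $p$ of predictors, in which

* $Y_w$ is uniform on at most $2m$ values,
* $X_w\mid Y_w=y\sim N(\mu_{wy},\Gamma_w)$ and $E(X_w)=0$, and
* $\Sigma_w\le3\Gamma_w$ and $2^{-\Delta}I\le\Gamma_w\le2^\Delta I$.

Linearity, coverage and conditional normality all hold, and the PCS is spanned by the $\Gamma_w^{-1}\mu_{wy}$. Inequality (3) holds with $\kappa^2=O(m)$. We take $n_w=n$ for every $w$.

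A procedure is a randomized algorithm that receives $m$ and $\Delta$ and can read the binary digits of the observations. We say that it performs a task *feasibly* if there are a computable function $f$ and a constant $C$ such that it runs in time $f(m)(np\Delta)^C$ and performs the task throughout $\mathcal M(m,\Delta)$ whenever
$$n\ge f(m)(p\Delta)^C.\tag{5}$$
This includes all polynomial time procedures that need polynomially many observations.

The *randomized exponential time hypothesis* states that, for some $\epsilon>0$, no bounded error randomized algorithm decides the satisfiability of formulas with $N$ variables and three literals per clause in time $O(2^{\epsilon N})$.

*Theorem 2.* Assume the randomized exponential time hypothesis. Fix $K\ge3$ and $1\le c<K/2$. Neither of the following tasks can be performed feasibly.

(a) Test, with both error probabilities at most $0.4$,
$$H_0:\ d\le m\qquad\text{against}\qquad H_1:\ \max_w\rho_w(\mathcal S)>\tfrac12\ \text{ whenever }\dim(\mathcal S)\le cm.$$

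(b) When $d\le m$, return with probability at least $2/3$ a subspace $\mathcal S$ with $\dim(\mathcal S)\le cm$ and $\max_w\rho_w(\mathcal S)\le1/4$.

If $cm$ is replaced by $Km/2$ for even $K$, or by $(Km+3)/2$ for odd $K$, pairwise SIR with $r_w=n^{-1/4}$ performs task (b) feasibly, by theorem 1. As Appendix A.6 shows, task (a) is then feasible as well. The constant $K/2$ is therefore exact.

By lemma 1(b), the global GPSIR minimizer performs task (b) with $c=1$ and polynomial sample size. Under the hypothesis of theorem 2, then, no feasible algorithm finds that minimizer throughout $\mathcal M(m,\Delta)$ once $K\ge3$.

### 5.2. The source of the factor

An ill-conditioned covariance matrix can give each of about $m$ signal directions its own level of precision. In the proof, the predictors are divided into blocks, and a direction at level $l$ out of $L$ must satisfy linear conditions on a fraction $1-l/L$ of every block. The average fraction is about one half. A subspace of dimension $s$ that serves all $K$ subpopulations thus faces about $Km/2$ conditions for every $s$ unknowns.

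If $s$ is appreciably below $Km/2$, some vector in the subspace must nearly vanish on all but a bounded number of types of block. We arrange that repeated use of this fact would produce a small solution to a hard covering problem.

## 6. Discussion

The decision of Ni and Cook (2006) to leave the spectral approach can now be assessed. For two subpopulations a spectral solution exists, once the trace in equation (1) is replaced by a largest root and a single matrix by a pencil. For three or more, and subject to the complexity assumption, global minimization achieves something that no feasible method can guarantee.

Theorem 2 is a worst case statement. It says nothing about a single fixed value of $d$, and its covariance matrices have condition numbers up to a power of $n$ that depends on $m$. Some ill conditioning is unavoidable. If all eigenvalues of the $\Sigma_w$ lie in a fixed compact subset of $(0,\infty)$, replacing the inner product matrix in equation (1) by the identity changes the objective by a bounded factor and makes the problem spectral. The best dimension attainable at intermediate condition numbers remains open.

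We have not shown that pairwise SIR is asymptotically efficient, and we report no numerical comparisons. For $K=2$ it provides a starting value for alternating least squares that comes with a finite sample guarantee.

## Appendix A

### A.1. Proof of lemma 1

Drop the subscript $w$. Part (a) is trivial if $\delta\ge1$, so let $\delta<1$. For a linear function $u$ of $(X,J)$, let $q(u)$ be its residual variance after linear regression on $P_{\mathcal S}X$. A residual variance is a minimum of variances, so $(1-\delta)q\le\hat q\le(1+\delta)q$. Also
$$\frac{1+\rho(\mathcal S)}{1-\rho(\mathcal S)}=\max\frac{q(u+v)}{q(u-v)},$$
where $u$ is linear in $X$, $v$ is linear in $J$ and the denominator is non-zero. The sample and population ratios therefore differ by a factor of at most $(1+\delta)/(1-\delta)$. This gives
$$\hat\rho\le\frac{\rho+\delta}{1+\rho\delta}\le\rho+\delta,$$
and the same inequality with $\rho$ and $\hat\rho$ interchanged.

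For part (b), put $\hat\omega^2=\hat\rho^2/(1-\hat\rho^2)$. By equation (2),
$$\hat\omega^2(\mathcal S)=\max_{0\neq v\perp\mathcal S}\frac{v^T(\hat\Gamma^{-1}-\hat\Sigma^{-1})v}{v^T\hat\Sigma^{-1}v}.\tag{6}$$
Let $M=I-\hat\Sigma^{-1/2}\hat\Gamma\hat\Sigma^{-1/2}$, and let $Q$ project onto $(\hat\Sigma^{1/2}\mathcal S)^\perp$. Then $\hat F=\operatorname{tr}(QM)$ and $\hat\omega^2=\|QM(I-M)^{-1}Q\|$.

The matrix $\Gamma$ is a residual covariance matrix, so $\hat\Gamma\ge(1-\delta)\Gamma$. As $\delta\le1/7$, we obtain $\hat\Sigma\le4\hat\Gamma$ and hence $M\le M(I-M)^{-1}\le4M$. Since the rank of $M$ is less than the number of slices, $\hat\omega_w^2/4\le\hat F_w\le h_w\hat\omega_w^2$. Therefore
$$\hat\rho_w^2(\tilde{\mathcal S})\le4\sum_v\hat F_v(\tilde{\mathcal S})\le4\sum_v\hat F_v(\mathcal S_\xi)\le\frac{4h\delta^2}{1-\delta^2}.$$
A further application of part (a) completes the proof.

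### A.2. Proof of lemma 2

Write $A(t)=(1-t)A_1+tA_2$. A subspace on which both forms are positive definite has the same property for every $A(t)$. The stated minimum is thus an upper bound.

Eigenvectors of $A_2^{-1}A_1$ with different eigenvalues are orthogonal for both bilinear forms. So $\mathbb R^p$ splits, orthogonally for both forms, into real eigenlines and planes belonging to conjugate pairs.

On the plane of a complex eigenvector $v$, the vector $x=\operatorname{Re}(\zeta v)$ has
$$x^TA_wx=\tfrac12\operatorname{Re}(\zeta^2v^TA_wv).$$
The two numbers $v^TA_wv$ are non-zero and have a non-real ratio. Each $A(t)$ therefore has exactly one positive direction on the plane, and some $\zeta\in\mathbb C$ makes both forms positive. Keep that vector.

For a real eigenvector $v$, consider the affine function $v^TA(t)v$ on $[0,1]$. Keep $v$ if this function is always positive, and discard $v$ if it is never positive. The remaining functions are positive exactly on intervals $[0,\alpha_i)$ or $(\beta_j,1]$. Order these so that $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\le\beta_2\le\cdots$.

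Let $\nu$ be the least number of these intervals that cover a point of $[0,1]$. Taking $t=0$ and $t=1$ shows that there are at least $\nu$ of each kind. For $i\le\nu$, the point $\alpha_i$ lies in at most $i-1$ intervals of the first kind, so $\beta_{\nu+1-i}<\alpha_i$.

The two corresponding functions have slopes of opposite signs and are both positive at some point. A combination of them with positive weights $c_1,c_2$ is therefore a positive constant. Keep the combination of the two eigenvectors with weights $c_1^{1/2},c_2^{1/2}$.

The vectors kept are positive and mutually orthogonal for both forms. Their number is the stated minimum.

### A.3. Proof of theorem 1

Condition on the slice labels. The $\hat\Gamma_w$ are almost surely non-singular. For any pair, $\det(A_2)$ and the discriminant of $A_2^{-1}A_1$ are rational functions of the predictors. Neither vanishes identically, since data with equal slice means give $A_w=r_w^2\hat\Sigma_w^{-1}$ with $\hat\Sigma_w$ arbitrary. Hence lemma 2 applies almost surely.

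*Part (a).* On $\mathcal A$, the space $\mathcal S_\xi$ meets the requirement for every pair. Each pair estimate thus has dimension at most $d$, and the triple contributes at most $3\lceil d/2\rceil$.

*Part (b).* For paired subpopulations use lemma 1(a). For a member $w$ of the triple we may assume that $r_w\le1/2$, since otherwise the bound is trivial. We may also assume that $D\ge2$, since otherwise $\mathcal H_w=\mathcal S_w$.

Obtain $L_w'$ by projecting the columns of $\Xi_w$ onto $\mathcal S_{w-1}$ in the $\hat\Sigma_w$ inner product. By equation (6) and duality, both $(\Xi_w-L_w)z$ and $(\Xi_w-L_w')z$ have $\hat\Sigma_w$-norm at most $2r_w|z|$.

Let $\mathcal N_w'$ be the orthogonal complement of $\{z:L_w'z\in\mathcal H_{w-1}\}$. Given the data, it is independent of $\mathcal N_w$. Its dimension is at most $D'=\lfloor D/2\rfloor$, because $\mathcal H_{w-1}$ has codimension at most $D'$ in $\mathcal S_{w-1}$.

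Take $v\perp\hat{\mathcal S}$ with $v^T\hat\Sigma_w^{-1}v=1$, and put $y=\Xi_wv$. For $z\perp\mathcal N_w$,
$$|y^Tz|=|v^T(\Xi_w-L_w)z|\le2r_w|z|.$$
So $y$ is within $2r_w$ of $\mathcal N_w$, and likewise of $\mathcal N_w'$. If $\sigma$ is the least distance from a unit vector of $\mathcal N_w$ to $\mathcal N_w'$, it follows that $|y|\le6r_w/\sigma$. By equation (6), $\hat\rho_w(\hat{\mathcal S})\le6r_w/\sigma$.

The space $\mathcal E_w\cap\mathcal N_w'^{\perp}$ has dimension at least $D'$. Choose an orthonormal basis of $\mathcal E_w$ whose first $D'$ members lie in it. Represent $\mathcal N_w$ in this basis by a $D\times D'$ standard normal matrix $G$, with leading square block $G_1$. Then $\sigma^{-1}\le\|G\|\,\|G_1^{-1}\|$. Both norms are $O_p(D^{1/2})$ uniformly in $D$ (Edelman, 1988; Vershynin, 2018). Since $D\le d$ on $\mathcal A$, lemma 1(a) gives the result.

*Part (c).* This follows from lemma 1(a) and $\rho_w(\mathcal S_\xi)=0$.

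*Part (d).* Condition on the observed values of $(\beta^TX_w,Y_w)$. After regression on a constant and $\beta^TX_w$, the remaining predictors span a uniformly distributed $(p-d)$-dimensional subspace of the $(n_w-1-d)$-dimensional residual space. The residuals of $J_w$ span a fixed subspace of dimension at most $h_w-1$.

Thus $\hat\rho_w(\mathcal S_\xi)$ is stochastically no larger than it would be if all $p+h_w-1$ variables were independent and normal. In that case it is at most $\hat\rho_w(\{0\})$, whose upper $\alpha/K$ point is $r_w$. Sum the probabilities over $w$.

### A.4. A covering problem

A *binary constraint system* consists of variables with values in a finite alphabet and $k$ constraints. Each constraint lists the permitted pairs of values for two variables. We use the following published result.

*Result 1.* Assume the randomized exponential time hypothesis and fix an integer $L\ge2$. For no computable $f$ can a bounded error randomized algorithm, in time $f(k)$ times a polynomial in the input length, distinguish satisfiable systems from those in which every assignment satisfies at most $k/L$ constraints.

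Guruswami *et al.* (2024) proved this with a fixed fraction less than 1 in place of $1/L$. Their reduction is deterministic, so it applies equally to randomized algorithms. The fraction is reduced to $1/L$ by passing to the constraint–variable game and taking a constant number of parallel repetitions (Rao, 2011). We call systems of the second kind *far from satisfiable*.

Put $k'=\lceil(1-1/L)k\rceil$. The next lemma is a threshold variant of the covering constructions of Feige (1998), Karthik *et al.* (2019) and Lin (2019).

*Lemma 3.* Given a system and an integer $g_1$, one can construct subsets $\mathcal C_1,\dots,\mathcal C_M$ of a set $\{2,\dots,N\}$ with the following properties. The time taken is a computable function of $(k,g_1)$ times a fixed polynomial in the input length.

(a) If the system is satisfiable, there are distinct $a_1,\dots,a_k$ such that each $\mathcal C_j$ contains at least $k'$ of them.

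(b) If it is far from satisfiable, every set of at most $g_1$ elements is disjoint from some $\mathcal C_j$.

*Proof.* An element is a constraint together with one of its permitted pairs. Number the elements $2,\dots,N$, and write the values as binary strings of a common logarithmic length.

Choose at most $2g_1$ digit positions. The *view* of an element is obtained by restricting its two values to those positions. Consider sets $B$ whose members consist of a constraint and a pair of restricted strings. Call $B$ *thin* if no assignment of restricted strings to the variables agrees with more than $k/L$ members of $B$.

For every choice of positions and every thin $B$, include in the list the set of elements whose views lie outside $B$. The number of choices of positions is at most a function of $g_1$ times the alphabet size. For each choice, the thin sets can be enumerated in time depending only on $k$ and $g_1$.

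For (a), take the $k$ elements of a satisfying assignment. At most $k/L$ of their views lie in any thin set.

For (b), let $H$ have at most $g_1$ elements. They involve at most $2g_1$ values, which can be told apart by at most $2g_1$ positions. For those positions the set of views of $H$ is thin. Indeed, an assignment agreeing with more than $k/L$ of these views would lift to one satisfying more than $k/L$ constraints. The corresponding $\mathcal C_j$ misses $H$. ∎

### A.5. Two lemmas on subspaces

Fix $K$, $L$ and $k$. Choose an integer $\nu$ so large that, with $b=L\nu$,
$$(Kkb^2+KL)\exp\{-2\nu/(KL^3)\}<1.\tag{7}$$
Put
$$s=\lfloor(1-1/L)^3Kk'b/2\rfloor,\qquad g=(s+1)^{Kb^2}.$$
The *level* of an index $i\in\{1,\dots,b\}$ is $\lambda(i)=\lceil i/\nu\rceil$.

Let $G_1(a),\dots,G_K(a)$ be $b\times b$ matrices whose $Kb^2$ entries, in some fixed order, are
$$a^{(s+1)^e},\qquad e=0,\dots,Kb^2-1.$$
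Distinct monomials of degree at most $s$ in each entry become distinct powers of $a$, with exponents less than $g$. In particular $\det G_w(a)$ is a signed sum of distinct powers of $a$, so it is a non-zero integer for every integer $a\ge2$. Write $\gamma_{wi}(a)^T$ for row $i$ of $G_w(a)$.

A *configuration* is a family of subspaces $\mathcal U_{wl}\subseteq\mathbb R^s$, for $w\le K$ and $l\le L$, with $\dim(\mathcal U_{wl})=(l-1)\nu k'$. A $b\times s$ matrix $\Phi$ is *$(a,\epsilon)$-admissible* if $\|\Phi\|\le1$ and
$$|\gamma_{wi}(a)^T\Phi x|\le\epsilon|x|\qquad\text{for all }w,\ i\text{ and }x\in\mathcal U_{w\lambda(i)}.\tag{8}$$

*Lemma 4.* Every configuration has a unit vector $v\in\bigcup\mathcal U_{wl}$ with the following property. For all but at most $g$ real numbers $a$, every $(a,0)$-admissible $\Phi$ satisfies $\Phi v=0$.

The point is that $v$ does not depend on $a$. The lemma is related to results of Crawley-Boevey (1996) on maps to a general representation of a quiver, and to the rank comparisons of Derksen and Makam (2017). We need exact vanishing when $s$ is much larger than $b$, and we obtain it by comparison with a binomial distribution.

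*Proof.* Put $q=L^2/\{K(L-1)^2\}$. The average of $\dim(\mathcal U_{wl})$ over the $KL$ pairs $(w,l)$ is $(L-1)\nu k'/2\ge qs$. In particular $q\le1$ if a configuration exists.

Choose a non-zero subspace $\mathcal V$ of least dimension for which
$$\operatorname{ave}_{w,l}\dim(\mathcal U_{wl}\cap\mathcal V)\ge q\dim(\mathcal V).$$
Write $\mathcal V_{wl}=\mathcal U_{wl}\cap\mathcal V$. Some $\mathcal V_{wl}$ is non-zero, and we take $v$ in it.

Let $\mathcal Y$ be a non-zero space of linear functionals on $\mathcal V$. Its common kernel $\mathcal V'$ is a proper subspace of $\mathcal V$, so minimality gives
$$\operatorname{ave}_{w,l}\dim(\mathcal U_{wl}\cap\mathcal V')\le q\dim(\mathcal V').$$
Subtracting the two inequalities yields
$$\operatorname{ave}_{w,l}\dim(\mathcal Y|_{\mathcal V_{wl}})\ge q\dim(\mathcal Y),\tag{9}$$
where the bar denotes restriction. This also holds for $\mathcal Y=\{0\}$.

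Now impose random conditions on linear maps $\Phi:\mathcal V\to\mathbb R^j$. A condition consists of a uniformly chosen pair $(w,l)$ and an independent standard normal vector $\gamma\in\mathbb R^j$. It requires $\gamma^T\Phi$ to vanish on $\mathcal V_{wl}$. Let $F(j,\mu)$ be the expected dimension of the solution space $\mathcal Z$ after $\mu$ independent conditions.

Draw the vector $\gamma$ of one further condition, and let $\mathcal Y=\{\gamma^T\Phi:\Phi\in\mathcal Z\}$. That condition lowers $\dim(\mathcal Z)$ by $\dim(\mathcal Y|_{\mathcal V_{wl}})$. By inequality (9), the expected decrease is at least $qE\{\dim(\mathcal Y)\}$.

The kernel of the map from $\mathcal Z$ onto $\mathcal Y$ consists of the solutions that take values in $\gamma^\perp$. The projections of the earlier normal vectors onto $\gamma^\perp$ are again independent and standard normal. So this kernel has expected dimension $F(j-1,\mu)$, and
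$$F(j,\mu+1)\le(1-q)F(j,\mu)+qF(j-1,\mu).$$
Since $F(0,\mu)=0$ and $F(j,0)\le sj$, induction gives
$$F(j,\mu)\le s\,E\{(j-B)_+\},\qquad B\sim\operatorname{binomial}(\mu,q).$$

Take $j=b$ and $\mu=K(L-1)\nu$, so that $\mu q\ge b+\nu$. By the inequalities of Markov and Hoeffding,
$$\Pr(\mathcal Z\ne\{0\})\le sb\Pr(B<b)\le Kkb^2\exp\{-2\nu/(KL)\}.$$
A given pair $(w,l)$ is drawn $\nu-\nu/L$ times on average. It is drawn more than $\nu$ times with probability at most $\exp\{-2\nu/(KL^3)\}$. By condition (7), some realization has $\mathcal Z=\{0\}$ and uses each pair at most $\nu$ times.

Each level contains $\nu$ indices. The linear equations
$$\gamma_{wi}^T\Phi|_{\mathcal V_{w\lambda(i)}}=0\qquad(w\le K,\ i\le b)$$
therefore force $\Phi|_{\mathcal V}=0$ for some choice of vectors $\gamma_{wi}$. Some minor of order $b\dim(\mathcal V)$ of this system is consequently a non-zero polynomial in their entries. It has degree at most $s$ in each entry.

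Substituting $\gamma_{wi}(a)$ gives a non-zero polynomial in $a$ of degree less than $g$. Away from its roots, every $(a,0)$-admissible matrix vanishes on $\mathcal V$, and hence at $v$. ∎

*Lemma 5.* There is a positive integer $c_0$, computable from $K,L,k$, with the following property. For every $\Lambda\ge2$ and every configuration, there are a unit vector $v\in\bigcup\mathcal U_{wl}$ and a set $H'$ of at most $g$ integers such that $|\Phi v|<\Lambda^{-2}$ whenever $\Phi$ is $(a,\Lambda^{-c_0})$-admissible for an integer $a\in[2,\Lambda]\setminus H'$.

*Proof.* Let $\mathsf P(\Lambda,\epsilon)$ be the following statement. There is a configuration such that, for every unit $v\in\bigcup\mathcal U_{wl}$, there are real numbers $a_0,\dots,a_g\in[2,\Lambda]$ at mutual distances at least 1, and $(a_j,\epsilon)$-admissible matrices $\Phi_j$, with $|\Phi_jv|\ge\Lambda^{-2}$ for all $j$.

Lemma 4 shows that $\mathsf P(\Lambda,0)$ is false. Suppose that $\mathsf P(\Lambda,\epsilon)$ held along a sequence $\epsilon\to0$. Along a subsequence the configurations converge. Any unit vector in a limiting subspace is a limit of unit vectors from the approximating subspaces, and the corresponding $a_j$ and $\Phi_j$ converge along a further subsequence. This would establish $\mathsf P(\Lambda,0)$. Hence
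$$\epsilon^*(\Lambda)=\sup\{\epsilon\in[0,1]:\mathsf P(\Lambda,\epsilon)\text{ is false}\}$$
is positive.

The statement $\mathsf P$ becomes weaker as either argument increases, so $\epsilon^*$ is non-increasing. It is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function grows at most polynomially at infinity (Bochnak *et al.* (1998), section 2.6). Applying this to $1/\epsilon^*$ and using monotonicity gives a $c_0$ such that $\mathsf P(\Lambda,\Lambda^{-c_0})$ is false for all $\Lambda\ge2$. This implies the assertion.

For each candidate $c_0$ the last statement is a first-order sentence about real numbers, and so is decidable. A suitable value can thus be found by search. ∎

### A.6. Proof of theorem 2

*Reduction of (b) to (a).* Given an estimator as in (b), accept $H_0$ if its output has dimension at most $cm$ and $\max_w\hat\rho_w\le3/8$, computed to within $0.01$. By inequality (3), we may enlarge $f$ and $C$ so that all $\delta_w\le0.1$ with probability at least $0.99$. Lemma 1(a) then bounds both error probabilities by $0.4$.

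It remains to show that a feasible test would contradict result 1.

*Parameters.* Fix $L$ with $(1-1/L)^4K/2>c$. Given a system with $k$ constraints, take $b,s,g,c_0$ from Appendix A.5 and put
$$m=kb,\qquad g_1=gs\{1+L(c_0+4)\}.$$
Then $\lfloor cm\rfloor\le s$. Apply lemma 3. If some $\mathcal C_j$ is empty the system is not satisfiable, so assume that none is.

A vector $x\in\mathbb R^p$ will consist of blocks
$$x_{jua}\in\mathbb R^b,\qquad j\le M,\quad u\le k',\quad a\in\mathcal C_j.$$
Below, $C_k$ denotes computable quantities that depend only on $k$ and on the fixed constants.

Let $n\ge\max(p,N)$, to be specified shortly. Put $\Lambda=n^{c_1}$ and $\tau=\Lambda^{c_0+4}$. Here $c_1\ge3$ is an integer, computable from $k$, large enough that $\|G_w(a)\|$ and $\|G_w(a)^{-1}\|$ are at most $\Lambda$ for all integers $2\le a\le N$.

*The regression.* For subpopulation $w$ define
$$y_{jua}=G_w(a)x_{jua},\qquad z_{ju}=\sum_{a\in\mathcal C_j}y_{jua}.$$
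Let $T_wx$ be the vector with the following coordinates, for $u\le k'$ and $i\le b$:

* *signal* coordinates $\tau^{\lambda(i)}z_{1u,i}$;
* *free* coordinates $\Lambda^{-1}\tau^{\lambda(i)}y_{jua,i}$, for all $j$ and all $a\in\mathcal C_j$ other than $\min\mathcal C_j$;
* *residual* coordinates $\tau^{L+1}(z_{ju,i}-z_{1u,i})$, for $j\ge2$.

The matrix $T_w$ is rational and invertible, and $\|T_w^{\pm1}\|\le n^{C_k}$. Let $e_{ui}$ be the unit vectors of the $k'b$ signal coordinates, and let $\Pi$ project onto their span. Take $Y_w$ uniform on the triples $(u,i,\pm)$ and set
$$X_w=T_w^T\{\pm(k'b)^{1/2}e_{ui}+\varepsilon\},\qquad\varepsilon\sim N(0,I_p).\tag{10}$$

This regression belongs to $\mathcal M(m,\Delta)$ with $\Delta=C_k\lceil\log_2n\rceil$. Because $\Delta$ is logarithmic in $n$, we can choose $n$ to satisfy condition (5), to exceed any prescribed $C_k$, and to be at most $C_k(p+N)^{O(1)}$. The digits read by the test can be simulated, to within $0.01$ in total variation, in the time allowed by result 1. We run the test on $n$ observations per subpopulation from model (10).

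For the transformed predictor $T_w^{-T}X_w$, the covariance matrices within slices and overall are $I$ and $I+\Pi$, and a subspace $\mathcal S$ corresponds to $T_w\mathcal S$. Equation (2) gives
$$\rho_w^2(\mathcal S)=\tfrac12\|(I-P_{T_w\mathcal S})\Pi\|^2.\tag{11}$$

*Satisfiable systems.* Take $a_1,\dots,a_k$ from lemma 3(a). Vandermonde matrices are non-singular, so there are numbers $\theta_{jut}$, equal to zero unless $a_t\in\mathcal C_j$, with $|\theta_{jut}|\le C_k$ and
$$\sum_{t=1}^k\theta_{jut}\,t^{u'-1}=1(u=u'),\qquad u,u'\le k'.$$
Let $\mathcal S^*$ consist of the vectors with $x_{jua_t}=\theta_{jut}v_t$ and all other blocks zero, as $v_1,\dots,v_k$ range over $\mathbb R^b$. This space does not depend on $w$, and its dimension is at most $m$.

Fix $w,u',i$. Choose $v_t$ so that $G_w(a_t)v_t$ is $t^{u'-1}$ times the $i$th unit vector of $\mathbb R^b$. For the resulting $x\in\mathcal S^*$, all residual coordinates vanish and the signal part is $\tau^{\lambda(i)}e_{u'i}$. Each free coordinate is at most $C_k\Lambda^{-1}\tau^{\lambda(i)}$ in absolute value. So $T_w\mathcal S^*$ contains a vector within $C_kp^{1/2}/\Lambda$ of $e_{u'i}$.

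Replace each unit vector in model (10) by this neighbour. For $n\ge C_k$ the new regression lies in $\mathcal M(m,\Delta)$. Its PCS is contained in $\mathcal S^*$, so it satisfies $H_0$.

The Kullback–Leibler divergence between the two distributions of the whole sample is at most $C_knp/\Lambda^2$. By Pinsker's inequality their total variation distance is below $0.01$ for $n\ge C_k$. The simulated test therefore accepts $H_0$ with probability at least $0.58$.

*Systems that are far from satisfiable.* We show that model (10) satisfies $H_1$. Suppose instead that $\dim(\mathcal S)\le s$ and $\rho_w(\mathcal S)\le1/2$ for all $w$.

Write $P=P_{T_w\mathcal S}$. By equation (11), $\Pi P\Pi\ge\Pi/2$. For $\eta$ in the signal space define
$$\Psi_w\eta=T_w^{-1}P(\Pi P\Pi)^{-1}\eta\in\mathcal S,$$
where the inverse is taken on that space. Then $\Pi T_w\Psi_w\eta=\eta$ and $|T_w\Psi_w\eta|\le2|\eta|$.

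For $x=\Psi_w\eta$, the definition of $T_w$ yields
$$|z_{ju,i}-\tau^{-\lambda(i)}\eta_{ui}|\le2\tau^{-L-1}|\eta|,\tag{12}$$
$$|y_{jua,i}|\le\Lambda^2\tau^{-\lambda(i)}|\eta|,\qquad|x|\le|\eta|.\tag{13}$$
For $a=\min\mathcal C_j$, the first bound in expression (13) follows by subtracting the other terms from $z_{ju,i}$ and using $2N\le\Lambda$. The second follows from the first, since $p^{1/2}\Lambda^3\le\tau$.

We next remove the elements on which a vector of $\mathcal S$ can concentrate. For a set $H$ of elements define a Euclidean norm on $\mathcal S$ by
$$|x|_H^2=\tau^{-2L}|x|^2+\sum_{j,u}\ \sum_{a\in\mathcal C_j\setminus H}|x_{jua}|^2.$$
Start with $H$ empty. Whenever there are a non-zero $x\in\mathcal S$ and a set $H'$ of at most $g$ elements with
$$|x|_{H\cup H'}\le\Lambda^{-1}|x|_H,\tag{14}$$
replace $H$ by $H\cup H'$.

Each replacement decreases the quadratic form everywhere, and by a factor of at least $\Lambda^2$ in one direction. It therefore divides the determinant of the form by at least $\Lambda^2$. In an orthonormal basis of $\mathcal S$ that determinant stays between $\tau^{-2Ls}$ and $2^s$. So the process stops after at most $s\{1+L(c_0+4)\}$ steps, with $|H|\le g_1$. By lemma 3(b), some $\mathcal C_{j^*}$ is disjoint from the final $H$.

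Let $\mathcal U_{wl}$ be the image under $\Psi_w$ of the vectors $\eta$ supported on levels less than $l$. It has dimension $(l-1)\nu k'$. Take a non-zero $x=\Psi_w\eta$ in this space, and let $\eta_{ui}$ be an entry of largest absolute value. Inequality (12) and the choice of $j^*$ give
$$\frac{\tau^{-(l-1)}|\eta|}{2p^{1/2}}\le|z_{j^*u,i}|\le\Lambda N^{1/2}|x|_H.$$
Hence $|\eta|\le\Lambda^2\tau^{l-1}|x|_H$. Substituting in expression (13) shows that, for $x\in\mathcal U_{wl}$, every block $(j,u,a)$ and every $i$ of level $l$,
$$|\gamma_{wi}(a)^Tx_{jua}|\le\Lambda^{-c_0}|x|_H,\qquad\tau^{-L}|x|\le\Lambda^{-2}|x|_H.\tag{15}$$

Identify $\mathcal S$, with the norm $|\cdot|_H$, with a subspace of $\mathbb R^s$. The $\mathcal U_{wl}$ then form a configuration. For $a\notin H$, extend the map $x\mapsto x_{jua}$ by zero on the orthogonal complement of $\mathcal S$. It has norm at most 1, and it is $(a,\Lambda^{-c_0})$-admissible by expression (15).

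Lemma 5 now supplies a vector $v$ in some $\mathcal U_{wl}$, with $|v|_H=1$, and a set $H'$ of at most $g$ elements such that $|v_{jua}|<\Lambda^{-2}$ whenever $a\notin H\cup H'$. With the second bound in expression (15),
$$|v|_{H\cup H'}^2\le(p+1)\Lambda^{-4}\le\Lambda^{-2}.$$
This is an instance of condition (14), contradicting the fact that the process had stopped.

Thus $H_1$ holds, and the simulated test accepts $H_0$ with probability at most $0.41$. A constant number of repetitions distinguishes the two kinds of system with bounded error. This contradicts result 1 and proves the theorem. ∎
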